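\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\FMMA}[4]{(#1\times#2\times#3\,;#4)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\title{A short proof that $5\times5$ matrices can be multiplied using $98$ non-commutative multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One block identity splits the product of two $5\times5$ matrices into six products of a $3\times2$ by a $2\times3$ matrix (up to cyclic symmetry), one product of $2\times2$ matrices and one scalar product. This gives an algorithm with $6\cdot15+7+1=98$ multiplications over any ring, and in particular Sedoglavic's bound~$99$. Smaller bounds are known from computer searches. The point of this note is its proof, which is self-contained and is checked by hand.
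\end{abstract}

\section{Introduction}

Strassen~\cite{strassen} multiplied $2\times2$ matrices with $7$ multiplications and no use of commutativity. Hopcroft and Kerr~\cite{hk} then multiplied a $3\times2$ by a $2\times3$ matrix with~$15$, and Laderman~\cite{laderman} two $3\times3$ matrices with~$23$. For $5\times5$ matrices, Makarov~\cite{makarov} applied these three algorithms to seven subproblems of total cost~$101$, and removed one product. Sedoglavic~\cite{sed99} reached~$99$ by finding, inside the algorithms for two of these subproblems, two pairs of products that can be merged.

The bound has since been lowered to $98$ by Sedoglavic and Smirnov~\cite{ss}, through a scheme with $58$ products for a $3\times5$ by a $5\times5$ matrix, to $97$ by Kauers and Moosbauer~\cite{km}, and to $93$ by Moosbauer and Poole~\cite{mp}. These results rest on lists of products found by computer, which one verifies by expanding them.

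We give a short proof of the following statement, which contains the main result of~\cite{sed99}.

\begin{theorem}\label{thm}
There is a bilinear algorithm with integer coefficients that multiplies two $5\times5$ matrices over any ring, commutative or not, using $98$ multiplications.
\end{theorem}

Section~\ref{sec:algo} contains the whole proof and uses no outside result. Its two main computations are an expansion into nine terms and an expansion into eight terms. It needs neither Laderman's algorithm nor any merging of products. Section~\ref{sec:why} compares the construction with the earlier ones on which it builds.

\section{An algorithm for $5\times5$ matrices}\label{sec:algo}

\begin{notation}
As in~\cite{sed99}, $\FMMA{a}{b}{c}{r}$ stands for an algorithm with $r$ multiplications for the product of an $a\times b$ matrix~$A$ by a $b\times c$ matrix~$B$. Precisely, we mean $r$ products $\alpha_\ell(A)\beta_\ell(B)$ of integer linear forms such that each entry of~$AB$ is an integer combination of them. In every monomial the entry of~$A$ stands to the left of the entry of~$B$, so such formulas hold over every ring as soon as they hold for commuting indeterminates.
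\end{notation}

We may therefore take all entries to be commuting indeterminates. Let~$C$ be a third matrix, of size $c\times a$. The coefficient of~$c_{ki}$ in $\Tr(ABC)$ is $(AB)_{ik}$, so an algorithm $\FMMA{a}{b}{c}{r}$ is the same thing as an identity
\[
\Tr(ABC)=\sum_{\ell=1}^{r}\alpha_\ell(A)\,\beta_\ell(B)\,\gamma_\ell(C)
\]
with integer linear forms $\alpha_\ell,\beta_\ell,\gamma_\ell$. Any trilinear form that can be written as such a sum is said to have \emph{rank at most~$r$}.

\subsection{The decomposition}

Cut the rows and the columns of the $5\times5$ matrices $A,B,C$ into three groups of sizes $2,2,1$, and call the blocks $A_{ij},B_{ij},C_{ij}$ for $1\le i,j\le3$. Put
\begin{align*}
D&=\Tr\bigl((A_{11}+A_{22})(B_{11}+B_{22})(C_{11}+C_{22})\bigr),\\[3pt]
T&=\Tr\left(
\begin{pmatrix}A_{11}\\A_{31}\end{pmatrix}
\begin{pmatrix}B_{12}-B_{22}&B_{13}\end{pmatrix}
\begin{pmatrix}C_{21}+C_{22}&C_{23}\\C_{31}+C_{32}&C_{33}\end{pmatrix}
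\right).
\end{align*}
The three factors in~$T$ have sizes $3\times2$, $2\times3$ and $3\times3$.

Let a bar exchange the first two groups: $\bar1=2$, $\bar2=1$, $\bar3=3$, and $\bar A_{ij}=A_{\bar\imath\bar\jmath}$. For a trilinear form~$F$, define
\[
(gF)(A,B,C)=F(\bar B,\bar C,\bar A).
\]
The map~$g$ only renames variables, so it preserves rank, and $g^6$ is the identity.

\begin{lemma}\label{lem:split}
We have
\begin{equation}\label{eq:split}
\Tr(ABC)=\sum_{s=0}^{5}g^sT+D+\Tr(A_{33}B_{33}C_{33}).
\end{equation}
\end{lemma}

\begin{proof}
For pairs of block indices $p,q,r$, write $[p,q,r]=\Tr(A_pB_qC_r)$. Since the trace is cyclic, $g[p,q,r]=[\bar r,\bar p,\bar q]$. The form $\Tr(ABC)$ is the sum of the $27$ terms $t_{ijk}=[ij,jk,ki]$. Expanding~$T$ gives nine terms:
\begin{equation}\label{eq:nine}
\begin{aligned}
T={}&t_{112}+t_{113}+t_{312}+t_{313}-[11,22,22]\\
&+[11,12,22]-[11,22,21]\\
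&+[11,13,32]-[31,22,23].
\end{aligned}
\end{equation}
Apply $1+g+\dots+g^5$. Each of the last two lines has the form $F-gF$ and so contributes nothing.

On the terms~$t_{ijk}$, and likewise on the terms $[ii,jj,kk]$, the map~$g$ acts by $ijk\mapsto\bar k\,\bar\imath\,\bar\jmath$. The four cycles
\begin{gather*}
112\to122\to121\to221\to211\to212,\\
113\to322\to131\to223\to311\to232,\\
312\to132\to123\to321\to231\to213,\\
313\to332\to133\to323\to331\to233\phantom{,}
\end{gather*}
contain every triple other than $111,222,333$ exactly once. The first cycle also shows that the six images of $[11,22,22]$ are the terms of~$D$ other than $t_{111}$ and~$t_{222}$. Hence
\[
\sum_{s=0}^{5}g^sT=\bigl(\Tr(ABC)-t_{111}-t_{222}-t_{333}\bigr)-\bigl(D-t_{111}-t_{222}\bigr),
\]
which is~\eqref{eq:split}.
\end{proof}

\subsection{The subproblems}

The next two bounds are those of Hopcroft and Kerr~\cite{hk} and of Strassen~\cite{strassen}. One computation proves both.

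\begin{lemma}\label{lem:small}
There are algorithms $\FMMA{3}{2}{3}{15}$ and $\FMMA{2}{2}{2}{7}$.
\end{lemma}

\begin{proof}
Write row~$m$ of the $3\times2$ factor as $(x_{m1},x_{m2})$ and column~$n$ of the $2\times3$ factor as $(y_{n2},-y_{n1})^{\mathsf T}$. Define third coordinates by
\[
x_{m1}+x_{m2}+x_{m3}=0,\qquad y_{n1}+y_{n2}+y_{n3}=0.
\]
Each entry of the product then has three expressions:
\begin{equation}\label{eq:det}
z_{mn}=x_{ms}y_{nt}-x_{mt}y_{ns}\qquad\text{for }(s,t)=(1,2),\ (2,3),\ (3,1).
\end{equation}
For each of $(i,j,k)=(1,2,3),(2,3,1),(3,1,2)$, compute the five products
\begin{gather*}
p_i=x_{ij}y_{ik},\qquad q_i=x_{ik}y_{ij},\qquad w_i=(x_{ij}-x_{ji})(y_{ij}-y_{ji}),\\
u_i=(x_{ii}+x_{ji})(y_{ij}+y_{jj}),\qquad v_i=(x_{ij}+x_{jj})(y_{ii}+y_{ji}).
\end{gather*}
Note that $q_j=x_{ji}y_{jk}$. By~\eqref{eq:det},
\begin{align*}
p_i-q_i&=z_{ii},\\
u_i+w_i&=(x_{ii}y_{jj}-x_{ij}y_{ji})+(x_{ii}+x_{ij})y_{ij}+x_{ji}(y_{ji}+y_{jj})\\
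&=z_{ij}-q_i-q_j,\\
u_i-v_i&=z_{ii}+z_{ij}+z_{ji}+z_{jj}.
\end{align*}
The first relation gives $z_{11},z_{22},z_{33}$, the second gives $z_{12},z_{23},z_{31}$, and the third then gives $z_{21},z_{32},z_{13}$. This is $\FMMA{3}{2}{3}{15}$.

The entries $z_{11},z_{12},z_{21},z_{22}$ use only $p_1,q_1,p_2,q_2,u_1,v_1,w_1$, which involve only the first two rows of the left factor and the first two columns of the right factor. This is $\FMMA{2}{2}{2}{7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:small}, the form~$D$ has rank at most~$7$, and $T$ has rank at most~$15$, as does each~$g^sT$. The last term of~\eqref{eq:split} is the single monomial $a_{55}b_{55}c_{55}$. So $\Tr(ABC)$ has rank at most $6\cdot15+7+1=98$.
\end{proof}

\section{Where does the simplification come from?}\label{sec:why}

If the third group of indices is deleted, $T$ becomes
\[
\Tr\bigl(A_{11}(B_{12}-B_{22})(C_{21}+C_{22})\bigr),
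\]
and~\eqref{eq:split} becomes Strassen's identity, written as one fixed term and one orbit of length six. That way of writing it is known: see~\cite[\S2]{mp}, and~\cite{bur1} for the full symmetry group. What Lemma~\ref{lem:split} adds is that a border can be shared evenly among the six terms of the orbit. The only unwanted terms that the border creates are those on the last line of~\eqref{eq:nine}, and they cancel around the orbit. We have not found this bordered identity in the literature.

The usual treatment of an odd size is to pad with zeros before applying Strassen's identity~\cite{dis,sed250}. For $5=3+2$, Proposition~1 of~\cite{sed250} gives
\[
\FMMA{3}{3}{3}{23}+3\,\FMMA{3}{3}{2}{15}+3\,\FMMA{2}{2}{3}{11},
\]
that is, $101$ multiplications. Makarov's decomposition has the same cost, so the proofs in~\cite{makarov,sed99} must look inside the algorithms chosen for the subproblems in order to go lower.

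With all subproblems solved naively, the padded decomposition and~\eqref{eq:split} both cost~$117$. But~\eqref{eq:split} has six subproblems of the Hopcroft--Kerr format, each of which saves three multiplications. The total saving is thus $18+1$, against $4+9+3$ with padding. It does not depend on which algorithms $\FMMA{3}{2}{3}{15}$ and $\FMMA{2}{2}{2}{7}$ are used.

\begin{remark}
Several related ideas appear in earlier work. Sedoglavic~\cite{sedlad} assembles Laderman's algorithm from symmetric copies of Strassen's. The search in~\cite{mp} imposes a cyclic symmetry and starts from a partition of the five indices into two pairs and a singleton. The symmetries of the Hopcroft--Kerr algorithm are studied in~\cite{bur2}. The three coordinates with sum zero in Lemma~\ref{lem:small} are in the spirit of the proofs of Strassen's bound in~\cite{gm,il}.
\end{remark}

\section{Concluding remarks}

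\begin{remark}
The proof of Lemma~\ref{lem:split} requires of the block sizes only that the first two be equal. Let $R(a,b,c)$ be the least~$r$ for which there is an algorithm $\FMMA{a}{b}{c}{r}$. Groups of sizes $d,d,e$ give, for all positive integers $d$ and~$e$,
\[
R(2d+e,2d+e,2d+e)\le 6\,R(d+e,d,d+e)+R(d,d,d)+R(e,e,e).
\]
\end{remark}

\begin{remark}
Composing Theorem~\ref{thm} with Strassen's algorithm gives $\FMMA{10}{10}{10}{686}$. This bound was obtained in~\cite{ss}, and it implies the bound~$693$ noted in~\cite{sed99}. We do not know a comparably short proof of the bound~$93$ of~\cite{mp} for $5\times5$ matrices.
\end{remark}

\end{document}
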